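# Torsion and root extraction in the algebra of conditional independence

Claude

*Autonomous unpublished manuscript*

**Abstract** The cain algebra of Wang (Ann. Inst. Stat. Math. 62:747–773, 2010) derives conditional independence relations by multiplying, inverting and marginalizing densities. We show that no set of valid identities in these three operations suffices, even for *linear* implications, where a power of the conclusion is a product of integer powers of the premises. For $n\ge15$ and $2\le k<2^{2^{n-14}}$ we construct a linear implication on $n$ variables with the following property. It can be derived from all identities of positive densities, together with rules for extracting roots of prime degree, exactly when there is a rule for every prime factor of $k$. The primes below $2^{2^n}$ suffice for all linear implications on $n$ variables. The construction also determines the growth of the least integer $n_*$ that multiplies every structural imset on $n$ variables into a combinatorial imset: $\log_2\log_2\log_2 n_*=n+O(1)$.

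**Keywords** Cain · Conditional independence · Equational derivation · Structural imset · Torsion · Valuation ring

## 1 Introduction

Formal reasoning about conditional independence (CI) goes back to Dawid (1979) and to the graphoid of Pearl and Paz (1987). Its general limits are well known. Studený (1992) proved that the CI relations of finite discrete distributions have no finite complete characterization. Li (2022) and Kühne and Yashfe (2022) proved that their implication problem is undecidable.

Many implications can nevertheless be proved by elementary algebra, because a CI statement is a multiplicative relation among four marginal densities. Studený (2005) records the exponents of such a relation in an integer vector, called an *imset*. Tanaka et al. (2015) apply linear algebra to these vectors. Wang (2010) treats the products of marginals, called *coins*, as elements of an Abelian group, the *cainoid*. Adding equational axioms for marginalization gives the *cain*, in which he derives the graphoid and separoid properties. A computational version is described in Wang (n.d.).

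We ask how far this equational approach can be extended. Call an implication *linear* if some positive power of the coin of its conclusion is a product of integer powers of the coins of its premises. Linear implications are valid, and Gaussian elimination recognizes them. Their last step, however, is the extraction of a root, which is not an equational step. In Wang (2010) the issue does not arise, because his Theorem 2 asserts unique factorization in a cainoid, and this would exclude torsion.

We prove three results for $n\ge 15$ variables.

First, every $k$ with $2\le k<2^{2^{n-14}}$ is the order of an element in a cainoid presented by CI statements, while every finite order in such a cainoid is below $2^{2^n}$. In particular, unique factorization fails.

Second, marginalization does not remove this torsion. Even if every identity of positive densities under product, inverse and marginalization is taken as an axiom, a set of prime root rules that yields all linear implications must contain the rule for every prime below $2^{2^{n-14}}$.

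Third, the torsion occurs on faces of the cone of structural imsets. Studený (2005) asked whether every structural imset is combinatorial. Hemmecke et al. (2008) found a counterexample on five variables, and Bruns et al. (2011) computed the Hilbert basis in that case. These are the closest earlier results, and we know of no earlier bound showing that the necessary multiplier grows with $n$. We show that it can be doubly exponential for one imset, and that the least multiplier serving all imsets is triply exponential.

The construction uses $m$ variables as an address, so that a fixed number of other variables carry different values under $2^m$ conditioning sets. Repeated doubling then produces torsion. Doubling is used for a similar purpose by Newman (2019), who builds small simplicial complexes with prescribed torsion. For the lower bound on derivations we use "densities" whose values are $q$-adically close to 1; see Khrennikov (1994) for probabilities with such non-Archimedean values. They obey all identities of positive densities but admit $q$-th roots of unity. We also use two standard devices, the reflected Gray code and additive secret sharing.

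Section 2 fixes the calculus and proves the upper bound. Section 3 constructs the torsion and treats imsets. Section 4 proves that the root rules are necessary. Section 5 discusses the scope of the results, and the Appendix contains the longer proofs.

## 2 The coin calculus

### 2.1 Definition and basic properties

Let $V$ be a set of $n$ variables. We write unions by juxtaposition. The *free cainoid* $\mathfrak C$ is the free Abelian group on the symbols $\mathbb T^S$, $\emptyset\ne S\subseteq V$, with $\mathbb T^\emptyset=1$. This is the group presented by Wang's axioms C1–C5, and its elements are the coins. We identify a coin with its exponent vector when convenient.

For disjoint $x,y,z\subseteq V$ with $x,y\neq\emptyset$, the coin of the statement $x\perp\!\!\!\perp y\mid z$ is

$$[x,y|z]=\frac{\mathbb T^{xyz}\,\mathbb T^{z}}{\mathbb T^{xz}\,\mathbb T^{yz}}.$$

The statement is the equation $[x,y|z]=1$, and we name statements by their coins. A statement is *elementary* if $x$ and $y$ are singletons.

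A function $h$ from subsets of $V$ to an Abelian group, with $h(\emptyset)=0$, defines a homomorphism on $\mathfrak C$ by $\mathbb T^S\mapsto h(S)$. We denote it by $h$ as well.

**Definition 1** *(linear implication)* For a set $\Sigma$ of statements, $\mathfrak C(\Sigma)$ is the quotient of $\mathfrak C$ by the subgroup that $\Sigma$ generates. An implication $\Sigma\Rightarrow\sigma$ is *linear* if $\sigma$ has finite order in $\mathfrak C(\Sigma)$.

A linear implication holds for every finite discrete distribution, positive or not. Indeed, if $h(S)$ is minus the entropy of $S$, then $h([x,y|z])$ is the conditional mutual information. If $h$ vanishes on $\Sigma$, it vanishes on a positive power of $\sigma$, and hence on $\sigma$.

**Lemma 1** *If the vector of a coin is a real linear combination of linearly independent vectors of statements, the coefficients are rational with a common denominator below $2^{2^n}$.*

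*Proof* There are $r\le2^n-1$ such vectors, each of Euclidean norm at most 2. Their matrix has a nonzero $r\times r$ minor $\Delta$, and $|\Delta|\le2^r$ by Hadamard's inequality. By Cramer's rule, $|\Delta|$ is a common denominator. □

**Proposition 1** *Every element of finite order in $\mathfrak C(\Sigma)$ has order below $2^{2^n}$.*

*Proof* Apply Lemma 1 to a maximal linearly independent subset of $\Sigma$. □

### 2.2 Derivations and root rules

*Terms* are built from the symbols $\mathbb T^S$ by product, inverse and the operations $\int_S$, $S\subseteq V$. Let $p$ be a strictly positive density on a finite product $\Omega=\prod_{v\in V}\Omega_v$. Each term then denotes a function on $\Omega$: the symbol $\mathbb T^S$ denotes the marginal $p_S$, products and inverses are pointwise, and $\int_S$ sums over the coordinates in $S$. An *identity* is an equation between terms that holds for all such $\Omega$ and $p$.

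**Definition 2** *(derivation)* Let $\Pi$ be a set of primes. An implication $\Sigma\Rightarrow\sigma$ is *$\Pi$-derivable* if the equation $\sigma=1$ follows from the identities and the equations of $\Sigma$ by

(i) symmetry, transitivity and replacement of a subterm by an equal term;

(ii) the *root rules*: for $q\in\Pi$, from $s^q=t^q$ infer $s=t$.

*Remark 1* Wang's axioms C1–C5 and his marginalization axioms (15)–(17) are identities, when the context of a term is read as its set of free variables. So they are available even for $\Pi=\emptyset$, as is Fubini's theorem.

We do not assume his unique factorization theorem. Nor do we assume his requirement (11) that the marginal of a coin be a coin, which fails for densities. For example, $\int_v(\mathbb T^v)^2$ is a constant below 1 if $|\Omega_v|>1$, whereas the only coin with empty context is 1.

## 3 Torsion

### 3.1 Registers and addresses

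Let $V$ consist of two variables $i,j$, a set $R$ of *registers*, and the *address variables* $M=\{1,\dots,m\}$. We write a subset of $V$ as $XEJ$, where

$$X\subseteq\{i,j\},\qquad E\subseteq R,\qquad J\subseteq M.$$

We call $J$ an *address*. Order the addresses lexicographically: $K<K'$ if the least element of $K\triangle K'$ belongs to $K'$. This total order extends inclusion.

Each register $a$ has a family $\mathcal F_a$ of addresses with $\emptyset\in\mathcal F_a$. Let $\kappa_a(J)$ be the last member of $\mathcal F_a$ contained in $J$. Then $\kappa_a$ is constant on the addresses $J'$ with $\kappa_a(J)\subseteq J'\subseteq J$. One may think of $\kappa_a(J)$ as the memory cell that $a$ displays at address $J$.

We use four families.

| Register | $\mathcal F_a$ | $\kappa_a(J)$ |
|---|---|---|
| global | $\{\emptyset\}$ | $\emptyset$ |
| local | all addresses | $J$ |
| $A$ | $\{K:1\notin K\}$ | $J\setminus\{1\}$ |
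| $B$ | $\{\emptyset\}\cup\{K\ne\emptyset:1+\min K\notin K\}$ | $J\setminus\{1+\min J\}$ for $J\neq\emptyset$ |

To check the last entry, let $K\in\mathcal F_B$ be contained in $J$. If $\min J\in K$, then $K\subseteq J\setminus\{1+\min J\}$. Otherwise $K$ precedes that set lexicographically.

Let $m\ge1$ and $N=2^m$. The reflected Gray code (Knuth 2011, Sect. 7.2.1.1) lists all addresses as $J_0=\emptyset,\dots,J_{N-1}=\{m\}$, where

$$J_{t+1}=J_t\triangle\{1\}\quad(t\text{ even}),\qquad J_{t+1}=J_t\triangle\{1+\min J_t\}\quad(t\text{ odd}).$$

Thus the fibres of $\kappa_A$ are the pairs $\{J_t,J_{t+1}\}$ with $t$ even. The fibres of $\kappa_B$ are the pairs with $t$ odd, together with $\{J_0\}$ and $\{J_{N-1}\}$.

At $J_t$ put $(\mathrm{in},\mathrm{out})=(B,A)$ for even $t$, and $(\mathrm{in},\mathrm{out})=(A,B)$ for odd $t$. The output register at $J_t$ is then the input register at $J_{t+1}$, and it displays the same cell at both addresses.

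### 3.2 A cainoid with an element of order $k$

Fix $2\le k<2^N$ and write $k=\sum_{t=0}^{N-1}b_t2^{N-1-t}$ in binary. Take five *data registers*: $A$, $B$, a local register $D$, and global registers $P,Q$.

An *instruction* is a pair of two-element sets of data registers, called its sides. The instructions *active* at $J_t$ are

$$
\begin{aligned}
&\{\mathrm{in},P\}\sim\{D,P\};\\
&\{\mathrm{in},D\}\sim\{\mathrm{out},P\}&&\text{if }b_t=0;\\
&\{\mathrm{in},D\}\sim\{\mathrm{out},Q\}&&\text{if }b_t=1;\\
&\{B,D\}\sim\{P,D\}&&\text{if }t\in\{0,N-1\}.
\end{aligned}\tag{1}
$$

There are seven possible instructions. Give each its own additional local register, called its *switch*. Then $|R|=12$ and $n=m+14$.

A *block* is one side of an instruction together with its switch. A block or switch is active where its instruction is. Let $\mathcal K$ be the family of all subsets of the fourteen blocks.

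**Definition 3** The set $\Sigma_k$ consists of the following elementary statements, for all $X\subseteq\{i,j\}$ and $J\subseteq M$:

- **S1:** $[a,b|XEJ]$, for distinct registers $a,b\notin E$ with $Eab\in\mathcal K$;
- **S2:** $[a,l|XEJ]$, for $a\in R\setminus E$ and $l\in M\setminus J$ with $Ea\in\mathcal K$ and $\kappa_a(Jl)=\kappa_a(J)$;
- **S3:** $[i,j|EJ]$, for blocks $E$ active at $J$.

**Theorem 1** *(torsion) Let $n\ge15$ and $2\le k<2^{2^{n-14}}$.*

*(i) The coin $\theta=[i,j|P]\,[i,j|Q]^{-1}$ has order exactly $k$ in $\mathfrak C(\Sigma_k)$.*

*(ii) There is a homomorphism $h:\mathfrak C\to\mathbb Z$ that is zero on $\Sigma_k$ and positive on every other elementary statement.*

Part (ii) says that $\Sigma_k$ is the full set of elementary statements produced by a supermodular function. It is proved in the Appendix.

*Proof of (i)* For distinct $u,v\notin\{i,j\}$ and $S$ disjoint from $\{i,j,u,v\}$,

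$$\frac{[i,j|Suv]\,[i,j|S]}{[i,j|Su]\,[i,j|Sv]}=\frac{[u,v|Sij]\,[u,v|S]}{[u,v|Si]\,[u,v|Sj]}.\tag{2}$$

Indeed, both sides are the product of $(\mathbb T^{SZ})^{(-1)^{|Z|}}$ over $Z\subseteq\{i,j,u,v\}$.

Work in $\mathfrak C(\Sigma_k)$ and put $\xi(a,J)=[i,j|aJ]/[i,j|J]$. Suppose $Ea\in\mathcal K$ with $a\notin E$. By (2) and S1, the ratio $[i,j|EaJ]/[i,j|EJ]$ does not change when an element is deleted from $E$. Hence

$$[i,j|EJ]=[i,j|J]\prod_{a\in E}\xi(a,J)\qquad(E\in\mathcal K).\tag{3}$$

By (2) and S2 with $E=\emptyset$, we have $\xi(a,J)=\xi(a,\kappa_a(J))$. In particular, $\xi(P,J)$ and $\xi(Q,J)$ do not depend on $J$, and their ratio is $\theta$.

By (3) and S3, the products of $\xi(\cdot,J)$ over the two sides of an instruction active at $J$ are equal. Let $\eta_t$ and $\eta_{t+1}$ be the values of $\xi$ on the input and output registers at $J_t$, each divided by $\xi(P,\emptyset)$. This notation is consistent by Sect. 3.1. Now (1) gives

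$$\eta_0=1,\qquad\eta_{t+1}=\eta_t^2\,\theta^{b_t},\qquad\eta_N=1.$$

Therefore $\theta^k=1$.

For the converse, put $y_0=0$ and $y_{t+1}=2y_t+b_t$, so that $y_N=k$. Define $g(a,J)\in\mathbb Z/k$ by

$$g(Q,J)=0,\qquad g(P,J)=1,$$

$$g(\mathrm{in},J_t)=g(D,J_t)=1+y_t,\qquad g(\mathrm{out},J_t)=1+y_{t+1}.$$

The two sides of each active instruction have the same sum. Give its switch the negative of that sum, and give inactive switches the value 0. Then

$$g(a,J)=g(a,\kappa_a(J)),\qquad \sum_{a\in E}g(a,J)=0\quad\text{for blocks }E\text{ active at }J.\tag{4}$$

Let $\chi(XEJ)=\sum_{a\in E}g(a,J)$ if $X=\{i,j\}$, and $\chi(XEJ)=0$ otherwise. The homomorphism $\chi$ vanishes on S1 because it is additive in $E$. It vanishes on S2 and S3 by (4). So it factors through $\mathfrak C(\Sigma_k)$. Since $\chi(\theta)=1$ in $\mathbb Z/k$, the order of $\theta$ is $k$. □

*Remark 2* The group $\mathfrak C(\Sigma_k)$ satisfies C1–C5 over a finite Boolean lattice. Since $\theta=\theta^{k+1}\ne1$, multiplying the exponents in a prime factorization of $\theta$ by $k+1$ gives a second one. Thus the uniqueness assertion in Theorem 2 of Wang (2010) does not hold for general cainoids.

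### 3.3 Structural imsets

Call a coin *combinatorial* if it is a product of elementary statements with nonnegative exponents. Call it *structural* if some positive power of it is combinatorial. These are the combinatorial and structural imsets of Studený (2005), written multiplicatively. The coordinate of such an imset at $\emptyset$, omitted here, is minus the sum of the others.

Let $n_*$ be the least positive integer such that $w^{n_*}$ is combinatorial for every structural $w$ on $n$ variables. Let $L(K)$ be the least common multiple of the positive integers below $K$.

**Corollary 1** *Let $n\ge15$. For each $2\le k<2^{2^{n-14}}$ there is a structural $w$ such that, for $s\geq1$, the power $w^s$ is combinatorial if and only if $k\mid s$. Every structural $w$ has a combinatorial power with exponent below $2^{2^n}$. Consequently*

$$L\bigl(2^{2^{n-14}}\bigr)\le n_*\le L\bigl(2^{2^n}\bigr),\qquad \log_2\log_2\log_2n_*=n+O(1).$$

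*Proof* By Theorem 1(i), $\theta^k=\prod_{\sigma\in\Sigma_k}\sigma^{c_\sigma}$ in $\mathfrak C$ for some integers $c_\sigma$. Put $c=\max|c_\sigma|$ and $w=\theta\prod_{\sigma\in\Sigma_k}\sigma^c$. Then $w^k$ is a product of members of $\Sigma_k$ with nonnegative exponents. So $w^s$ is combinatorial when $k\mid s$, and $h(w)=0$.

Conversely, let $w^s$ be a product of elementary statements with positive exponents. As $h(w^s)=0$, Theorem 1(ii) puts all the factors in $\Sigma_k$. Then $\theta^s=w^s=1$ in $\mathfrak C(\Sigma_k)$, and so $k\mid s$.

By Carathéodory's theorem, the vector of any structural coin is a nonnegative combination of linearly independent elementary vectors. Lemma 1 then gives the upper bound. The last formula follows from Chebyshev's estimate $\log L(K)=\Theta(K)$. □

## 4 Conditional independence

Theorem 1 concerns only the group operations. We now show that marginalization cannot replace the missing root.

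### 4.1 $q$-adic densities

Fix a prime $q$ and extend the $q$-adic valuation to the field $\overline{\mathbb Q}\subset\mathbb C$. Let $\mathcal O$ be the valuation ring and $\mathfrak m$ its maximal ideal. We use three standard facts:

- of any two elements of $\mathcal O$, one divides the other;
- every element of $\mathfrak m$ has a square root in $\mathfrak m$;
- the field $\mathcal O/\mathfrak m$ is infinite and has characteristic $q$.

The set $U=1+\mathfrak m$ is a multiplicative group. It contains the $q$-th roots of unity, since 1 is the only such root in $\mathcal O/\mathfrak m$.

**Definition 4** A *$q$-adic density* is a function $p:\prod_v\Omega_v\to U$ with sum 1, where the sets $\Omega_v$ are finite and $|\Omega_v|\equiv1\pmod q$.

**Lemma 2** *(soundness) Suppose $q\notin\Pi$. Every $\Pi$-derivable implication holds for all $q$-adic densities.*

*Proof* Let $p$ be a $q$-adic density on $\Omega$. A sum of $r\equiv1\pmod q$ elements of $U$ lies in $U$. Hence every term is defined at $p$ and takes values in $U$. The rules in Definition 2(i) clearly preserve true equations.

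Fix a point of $\Omega$. By induction, the value of a term $s$ at this point is a quotient $F_s/G_s$ of integer polynomials in the entries of the density, where $G_s$ vanishes neither at $p$ nor at any positive density. If $s=t$ is an identity, then $F_sG_t-F_tG_s$ vanishes on the open probability simplex. It therefore vanishes on the complex hyperplane of tables with sum 1. So $s=t$ holds at $p$.

Finally, let $u\in U$ satisfy $u^{q'}=1$ for a prime $q'\ne q$. Then

$$(u-1)(1+u+\dots+u^{q'-1})=0.$$

The second factor is congruent to $q'$ modulo $\mathfrak m$, so it is nonzero. Thus $u=1$, and the root rule for $q'$ is sound. □

The next result says that the cells of the registers can be filled with arbitrary elements of $U$. See the Appendix for a proof.

**Proposition 2** *(realization) Let $m\ge0$, and let $R$ be any finite set of registers with families $\mathcal F_a\ni\emptyset$. Choose $\lambda(a,K)\in U$ for all $a\in R$ and $K\in\mathcal F_a$. There is a $q$-adic density with $\Omega_i=\Omega_j=\{0,\dots,q\}$ in which*

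*(i) every statement $[a,b|XEJ]$ with $a,b\in R$ holds;*

*(ii) every statement $[a,l|XEJ]$ with $a\in R$, $l\in M$ and $\kappa_a(Jl)=\kappa_a(J)$ holds;*

*(iii) the coin $[i,j|EJ]$ equals $\prod_{a\in E}\lambda(a,\kappa_a(J))$ at the points $\omega$ with $\omega_i\ne0\ne\omega_j$, and equals 1 elsewhere.*

### 4.2 The necessary roots

**Theorem 2** *(root rules) Let $n\ge15$ and $2\le k<2^{2^{n-14}}$. The implication*

$$\Sigma_k\ \text{ and }\ i\perp\!\!\!\perp j\mid Q\quad\Longrightarrow\quad i\perp\!\!\!\perp j\mid P\tag{5}$$

*is linear. It is $\Pi$-derivable if and only if $\Pi$ contains every prime factor of $k$.*

*Proof* By Theorem 1(i), the group axioms derive $[i,j|P]^k=1$ from the premises. So (5) is linear, and the root rules for the prime factors of $k$ complete its derivation.

Now let $q\notin\Pi$ be a prime factor of $k$, and let $\zeta\in U$ be a primitive $q$-th root of unity. Apply Proposition 2 with $\lambda(a,K)=\zeta^{g(a,K)}$, where $g$ is the function in (4).

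The resulting density satisfies S1 and S2 by parts (i) and (ii). It satisfies S3 by part (iii) and (4). It satisfies $i\perp\!\!\!\perp j\mid Q$ because $g(Q,\emptyset)=0$. But $g(P,\emptyset)=1$, so $[i,j|P]$ takes the value $\zeta\ne1$. By Lemma 2, (5) is not $\Pi$-derivable. □

Combining Theorem 2 with Proposition 1 gives the following bounds.

**Corollary 2** *Let $n\ge15$. For all linear implications on $n$ variables to be $\Pi$-derivable, it is necessary that $\Pi$ contain every prime below $2^{2^{n-14}}$. It is sufficient that $\Pi$ contain every prime below $2^{2^n}$.*

*Example 1 (A square root on five variables)* Let $V=\{i,j,a,b,c\}$. Assume $i\perp\!\!\!\perp j$. For each pair $\{u,v\}\subset\{a,b,c\}$ assume also

$$i\perp\!\!\!\perp j\mid uv,\qquad u\perp\!\!\!\perp v\mid X\quad(X\subseteq\{i,j\}).$$

By (2), $[i,j|u][i,j|v]=1$ for all three pairs. Hence $[i,j|a]^2=1$, and $i\perp\!\!\!\perp j\mid a$ follows for all finite discrete distributions.

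Proposition 2 with $q=2$, $m=0$ and all $\lambda=-1$ gives a 2-adic density that satisfies the premises and violates the conclusion. So every derivation uses the square root rule.

## 5 Discussions

Theorem 2 shows that adding valid identities to the cain cannot make it complete for linear implications. The choice of operations matters here. If pointwise addition is allowed and sums may be inverted, then $u^q=1$ gives $us=s$ for $s=1+u+\dots+u^{q-1}$, and hence $u=1$. So marginalization, although it is a form of summation, cannot stand in for addition in these derivations.

Wang (2010) suggests automating derivations with tools resembling Gröbner bases. Our countermodels are complex tables with no zero entry in any marginal. On their state spaces, some polynomial equation of the conclusion of (5) therefore lies outside the radical of the ideal of the premises, even after saturation by all marginals. Yet rational linear algebra on the exponents proves (5).

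The upper bound in Corollary 2 concerns linear implications only. We do not know whether other derivable implications on $n$ variables need larger primes. We have not tried to optimize the constant 14.

## Appendix

*Proof of Theorem 1(ii).* Let $\rho_a(J)$ be the position of $\kappa_a(J)$ in the lexicographic order. Then $\rho_a(Jl)\ge\rho_a(J)$, with equality exactly when $\kappa_a(Jl)=\kappa_a(J)$. Let $\psi(E)$ be the number of subsets of $E$ that are not in $\mathcal K$.

For $E\in\mathcal K$ put

$$f(E,J)=3-|E|+\#\{\text{switches in }E\text{ that are inactive at }J\},$$

and put $f(E,J)=1$ for $E\notin\mathcal K$. Then $f\ge0$, with equality exactly when $E$ is a block active at $J$. Define

$$
\begin{aligned}
h_2(XEJ)&=\binom{|J|}{2}+|X|\,(|E|+|J|),\\
h_1(XEJ)&=\sum_{a\in E}\rho_a(J)+(1+|J|)\,\psi(E),\\
h_0(XEJ)&=\begin{cases}f(E,J)&\text{if }X=\{i,j\},\\0&\text{otherwise.}\end{cases}
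\end{aligned}
$$

Consider an elementary statement $[u,v|XEJ]$. The value of $h_2$ on it is 1 if both $u,v$ are address variables, or if exactly one of them lies in $\{i,j\}$. It is 0 in the three remaining cases, which we treat in turn.

(a) *Two registers $a,b$.* The value of $h_1$ is $1+|J|$ times the number of sets $Z\notin\mathcal K$ with $\{a,b\}\subseteq Z\subseteq Eab$. This is nonnegative, and zero exactly on S1. On S1 the value of $h_0$ is zero, because $f(E,J)-3$ is additive in $E$ on $\mathcal K$.

(b) *A register $a$ and an address variable $l$.* The value of $h_1$ is

$$\bigl(\rho_a(Jl)-\rho_a(J)\bigr)+\bigl(\psi(Ea)-\psi(E)\bigr).$$

Both terms are nonnegative, and both vanish exactly on S2. In S2 the register $a$ is not local, so it is not a switch. Hence $f(Ea,\cdot)-f(E,\cdot)=-1$ at both $J$ and $Jl$, and the value of $h_0$ is zero.

(c) *The pair $i,j$.* The value of $h_1$ is zero. The value of $h_0$ is $f(E,J)$, which is nonnegative and zero exactly on S3.

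Thus all three functions vanish on $\Sigma_k$. On every other elementary statement, at least one of $h_2,h_1,h_0$ is nonzero, and the first nonzero value is positive. Take $h=H^2h_2+Hh_1+h_0$ for a sufficiently large integer $H$. □

For Proposition 2 we need two lemmas. Fix an integer $d\ge4$ with $d\equiv1\pmod q$. Let $W$ be the $\mathcal O$-module of vectors in $\mathfrak m^d$ with coordinate sum zero. Vectors are multiplied coordinatewise, and $\mathbf 1$ is the vector of ones.

A *response* is a quadruple $\tau=(\tau_{00},\tau_{10},\tau_{01},\tau_{11})$ with $\tau_{00}=\mathbf 1$ and the other three components in $\mathbf 1+W$. It has *ratio* $\lambda$ if $\tau_{11}=\lambda\,\tau_{10}\tau_{01}$. We regard a difference of two responses as an element of $W^3$.

**Lemma 3** *For every $\lambda\in U$, responses of ratio $\lambda$ exist, and their differences generate $W^3$ over $\mathcal O$.*

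*Proof* Put $\delta=d(\lambda^{-1}-1)\in\mathfrak m$. Call $(\alpha,\beta)\in W^2$ *admissible* if the coordinates of $\alpha\beta$ sum to $\delta$. For such a pair,

$$\bigl(\mathbf 1,\ \mathbf 1+\alpha,\ \mathbf 1+\beta,\ \lambda(\mathbf 1+\alpha)(\mathbf 1+\beta)\bigr)$$

is a response of ratio $\lambda$, since its last component has entries in $U$ and sum $\lambda(d+\delta)=d$.

The map $(\alpha,\beta,\gamma)\mapsto(\alpha,\beta,\lambda(\alpha+\beta+\gamma))$ is an automorphism of $W^3$. So it suffices to show that admissible pairs exist and that $W'=W^3$, where $W'$ is generated by the differences of their triples $(\alpha,\beta,\alpha\beta)$.

Let $\Gamma=\{s\in\mathfrak m\setminus\{0\}:\delta/s\in\mathfrak m\}$. Given a nonzero $z\in\mathfrak m$, one of $z,\delta$ divides both. A square root $s$ of that element lies in $\Gamma$, and $s^2$ divides $z$. So $\mathfrak m$ is generated by the squares of elements of $\Gamma$, and hence also by $\Gamma$.

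Let $e_1,\dots,e_4$ be any four distinct standard basis vectors. For $s\in\Gamma$ put

$$\alpha_s=s(e_1-e_2),\qquad\beta_s=\frac\delta s(e_1-e_3),\qquad\beta_s'=\beta_s+s(e_1+e_2-e_3-e_4).$$

Both $(\alpha_s,\beta_s)$ and $(\alpha_s,\beta'_s)$ are admissible, and

$$\alpha_s\beta_s'-\alpha_s\beta_s=s^2(e_1-e_2).\tag{6}$$

If $(\alpha,\beta)$ is admissible, so is $(c\alpha,\beta/c)$ for each unit $c$. Hence $(c-1)(\alpha,-\beta/c,0)\in W'$. Apply this to two units $c,c'$ such that $0,1,c,c'$ are distinct modulo $\mathfrak m$. It follows that $(\alpha,0,0)$ and $(0,\beta,0)$ lie in $W'$.

The vectors $\alpha_s$, over all choices of $s$ and of basis vectors, generate $W$. Admissibility is symmetric, so $W\times W\times0\subseteq W'$. The vectors in (6) also generate $W$, and therefore $W'=W^3$. □

**Lemma 4** *Let $(\tau(y))_{y\in Y}$ be a finite family of responses and let $\lambda\in U$. There are a finite set $Y'$ with $|Y'|\equiv1\pmod q$, responses $(\tau'(y'))_{y'\in Y'}$ of ratio $\lambda$, and weights $w(y,y')\in U$ such that*

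$$\tau(y)=\sum_{y'\in Y'}w(y,y')\,\tau'(y')\qquad(y\in Y).$$

*Proof* Fix a response $\phi_0$ of ratio $\lambda$. Since $\mathfrak m^2=\mathfrak m$, we have $W^3=\mathfrak mW^3$. By Lemma 3 there is a finite list $\phi_1,\dots,\phi_r$ of responses of ratio $\lambda$, common to all $y$, such that

$$\tau(y)-\phi_0=\sum_{e=1}^r c_e(y)(\phi_e-\phi_0),\qquad c_e(y)\in\mathfrak m.$$

Take one copy of $\phi_0$, with weight $1-\sum_ec_e(y)$. For each $e\ge1$ take $q$ copies of $\phi_e$, with weights $1,\dots,1,\ 1-q+c_e(y)$. There are $1+qr$ weights, and all lie in $U$. □

*Proof of Proposition 2.* **The latent chains.** Fix a register $a$ and list $\mathcal F_a$ as $\emptyset=K_0<K_1<\dots<K_s$. Let $Y_0$ be a single point carrying a response $\tau^0$ of ratio $\lambda(a,\emptyset)$. Repeated use of Lemma 4 gives sets $Y_r$, responses $\tau^r(y)$ of ratio $\lambda(a,K_r)$, and weights $w_r$ with values in $U$, such that

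$$\tau^{r-1}(y)=\sum_{y'\in Y_r}w_r(y,y')\,\tau^r(y')\qquad(1\le r\le s).\tag{7}$$

Identify each $Y_r$ with a cyclic group. Give each address variable $l\in K_r$ one coordinate in $Y_r$, called a *share*, and let $y_r$ be the sum of these $|K_r|$ shares.

Do this with separate shares for every register and every $r\ge1$. The state of an address variable is the tuple of all its shares, so its number of states is 1 modulo $q$.

**The density.** Each register has state space $\{1,\dots,d\}$. Let $\iota$ and $\jmath$ be the indicators of $\omega_i\ne0$ and $\omega_j\ne0$. Using the chain of the register $a$, put

$$G_a(\omega)=\frac1d\,\tau^s(y_s)_{\iota\jmath}(\omega_a)\prod_{r=1}^s\frac{w_r(y_{r-1},y_r)}{|Y_r|^{|K_r|-1}}.$$

Define $\nu$ on $\{0,\dots,q\}$ by $\nu(q)=1-q$ and $\nu=1$ elsewhere. Set

$$p(\omega)=\nu(\omega_i)\,\nu(\omega_j)\prod_{a\in R}G_a(\omega).$$

Every factor lies in $U$.

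**The marginals.** We compute $p_{XEJ}$ in three steps.

First, the weights $\nu$ of the nonzero states sum to zero, and the $G_a$ do not distinguish these states. So summing out $i$ amounts to setting $\omega_i=0$. The same holds for $j$.

Second, sum out the address variables outside $J$. This sum factorizes over the registers, because their shares are separate. If $K_r\not\subseteq J$, then $y_r$ takes each value of $Y_r$ equally often, whatever the retained shares are. So the sum over the hidden shares is a constant times a sum over $y_r$.

Let $K_e=\kappa_a(J)$. All $y_r$ with $r>e$ are summed out. By (7), these sums replace $\tau^s(y_s)$ by $\tau^e(y_e)$. The other hidden $y_r$ occur only in the weights. Write $\tau^{a,J}=\tau^e(y_e)$. This is a function of the states in $\kappa_a(J)$, and its values are responses of ratio $\lambda(a,\kappa_a(J))$.

Third, summing out a register replaces its factor $\tau^{a,J}_{\iota\jmath}(\omega_a)/d$ by 1.

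We obtain

$$p_{XEJ}=\pi_J(\omega_J)\prod_{v\in X}\nu(\omega_v)\prod_{a\in E}\frac1d\,\tau^{a,J}_{\iota\jmath}(\omega_a),\tag{8}$$

where $\iota$ is read as 0 if $i\notin X$, and $\jmath$ as 0 if $j\notin X$. The factor $\pi_J$ does not depend on $X$ or $E$. When $J=\emptyset$, each value of $y_r$ arises exactly $|Y_r|^{|K_r|-1}$ times, so $\pi_\emptyset=1$. Thus $p$ is a $q$-adic density.

**The statements.** By (8), for $a\notin E$,

$$\frac{p_{XEaJ}}{p_{XEJ}}=\frac1d\,\tau^{a,J}_{\iota\jmath}(\omega_a).$$

This does not depend on $E$, which proves (i). It is unchanged when $J$ is replaced by $Jl$ with $\kappa_a(Jl)=\kappa_a(J)$, which proves (ii). Finally, (8) gives

$$[i,j|EJ]=\prod_{a\in E}\frac{\tau^{a,J}_{\iota\jmath}(\omega_a)\,\tau^{a,J}_{00}(\omega_a)}{\tau^{a,J}_{\iota0}(\omega_a)\,\tau^{a,J}_{0\jmath}(\omega_a)}.$$

The factor for $a$ is $\lambda(a,\kappa_a(J))$ if $\iota=\jmath=1$, and 1 otherwise. This proves (iii). □

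## References

Bruns, W., Hemmecke, R., Ichim, B., Köppe, M., Söger, C. (2011). Challenging computations of Hilbert bases of cones associated with algebraic statistics. *Experimental Mathematics, 20*, 25–33.

Dawid, A. P. (1979). Conditional independence in statistical theory. *Journal of the Royal Statistical Society: Series B, 41*, 1–31.

Hemmecke, R., Morton, J., Shiu, A., Sturmfels, B., Wienand, O. (2008). Three counter-examples on semi-graphoids. *Combinatorics, Probability and Computing, 17*, 239–257.

Khrennikov, A. (1994). *p-Adic valued distributions in mathematical physics*. Dordrecht: Kluwer.

Knuth, D. E. (2011). *The art of computer programming* (Vol. 4A). Upper Saddle River: Addison-Wesley.

Kühne, L., Yashfe, G. (2022). On entropic and almost multilinear representability of matroids. arXiv:2206.03465.

Li, C. T. (2022). Undecidability of network coding, conditional information inequalities, and conditional independence implication. arXiv:2205.11461.

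Newman, A. (2019). Small simplicial complexes with prescribed torsion in homology. *Discrete & Computational Geometry, 62*, 433–460.

Pearl, J., Paz, A. (1987). Graphoids: a graph-based logic for reasoning about relevance relations. In *Advances in artificial intelligence* (pp. 357–363). Amsterdam: North-Holland.

Studený, M. (1992). Conditional independence relations have no finite complete characterization. In *Transactions of the 11th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes* (Vol. B, pp. 377–396). Dordrecht: Kluwer.

Studený, M. (2005). *Probabilistic conditional independence structures*. London: Springer.

Tanaka, K., Studený, M., Takemura, A., Sei, T. (2015). A linear-algebraic tool for conditional independence inference. *Journal of Algebraic Statistics, 6*, 150–167.

Wang, J. (2010). A universal algebraic approach for conditional independence. *Annals of the Institute of Statistical Mathematics, 62*, 747–773.

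Wang, J. (n.d.). Computation of conditional independence using cain polynomials. Kyoto University Research Information Repository.
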